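# How Long Does the Slowest Processor Take? Four Completion Time Bounds from One Linear Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Blanchet and Glynn (2024) bound the expected completion time of a parallel unbiased Monte Carlo estimator under four assumptions on the cost of one run: finite mean, finite $p$-th moment, sub-exponential tails and sub-Gaussian tails. Their proof, like the shorter proofs one can assemble from the literature, estimates the maximum cost by different arguments in different cases. We estimate it once, by linearity of expectation, and obtain the whole theorem from three substitutions. The proof uses neither independence nor Jensen's inequality, and it invokes no convergence theorem other than dominated convergence. It also removes the additive constant from their sub-Gaussian bound.

## 1 Introduction

Unbiased Monte Carlo estimators, such as those of Rhee and Glynn (2015) and Jacob et al. (2020), can be averaged over many processors. Their running times are random, so the user must wait for the slowest run. The main theorem of Wang, Blanchet and Glynn (2024, Theorem 2) bounds the expected wait in terms of the tail of one running time. Their proof uses the Borel–Cantelli lemma, uniform integrability, union bounds, a Chernoff bound and an estimate of the Gaussian tail integral.

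Shorter proofs of the separate claims are known. The moment bounds go back at least to Downey (1990). Correa and Romero (2021) simplify the finite-mean case for independent variables, and Zhang and Chen (2020, Corollary 7.1) give a proof by truncation. The sub-exponential bound follows by integrating a union bound beyond a suitable cut-off. The sub-Gaussian bound is usually proved by applying Jensen's inequality to an exponential, following Pisier (1983); see Rigollet and Hütter (2023, Theorem 1.14).

The contribution of this paper is a single argument that replaces these. Let $M$ be the largest of $n$ running times, and let $T=\mathbb E[M]$ be the unknown. For every slope $\lambda$, the variable $1+\lambda(M-T)$ has mean exactly one. Some processor attains $M$, so the same expression for a single processor has a positive part with mean at least $1/n$. Each claim then comes from choosing the slope, which may depend on $T$.

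The ingredients are not new. The inequality just described is the bound $\mathbb E[\max_i X_i]\le t+\sum_i\mathbb E[(X_i-t)_+]$ of Lai and Robbins (1976), taken at $t=T-1/\lambda$. The test function $(1+\lambda(x-T))_+$ and its comparison with the exponential appear in the tail bounds of Pinelis (2013, Section 1). The same function gives the buffered probability of exceedance of Mafusalov and Uryasev (2018). What we add is the derivation of the entire theorem by centering this function at the unknown $T$. None of these results is assumed below.

Section 2 states and proves the theorem and compares the proof with the known ones. Section 3 applies the same inequality to Multilevel Monte Carlo, and Section 4 concludes.

## 2 Cost Analysis for the worst-case completion time

### 2.1 Problem Formulation

Let $\mathcal A$ be an unbiased algorithm whose output has variance $v_{\mathcal A}\in(0,\infty)$. One run has a random cost $X=C(\mathcal A)\ge0$. As in Wang, Blanchet and Glynn (2024, Theorem 1), we assume throughout that $\mu=\mathbb E[X]<\infty$.

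The average of $n$ independent runs has mean-squared error $v_{\mathcal A}/n$. Thus $n=\lceil v_{\mathcal A}\epsilon^{-2}\rceil$ runs give mean-squared error at most $\epsilon^2$. Give each run its own processor, and let $X_i=C(\mathcal A_i)$ be the cost of the $i$-th run. The expected worst-case completion time is

$$T_n=\mathbb E[M_n],\qquad M_n=\max_{1\le i\le n}X_i .$$

Note that $\mu\le T_n\le n\mu<\infty$. We write $y_+=\max\{y,0\}$.

### 2.2 Analysis of unbiased algorithms

We use the tail conditions of Wang, Blanchet and Glynn.

**Definition 1 (Sub-Gaussian).** For $\sigma>0$, call $X$ *sub-Gaussian with parameter $\sigma^2$* if $\mathbb E[e^{\lambda(X-\mu)}]\le e^{\sigma^2\lambda^2/2}$ for every real $\lambda$.

**Definition 2 (Sub-exponential).** For $\nu,\alpha>0$, call $X$ *sub-exponential with parameters $(\nu,\alpha)$* if $\mathbb P[X-\mu>t]\le e^{-t/\nu}$ and $\mathbb P[X-\mu<-t]\le e^{-t/\alpha}$ for every $t>0$.

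**Theorem 1.** *Let $X_1,X_2,\ldots$ each have the law of $X$, with arbitrary dependence.*

- *(i) $T_n=o(n)$.*
- *(ii) If $\mathbb E[X^p]<\infty$ for some $p>0$, then $T_n=o(n^{1/p})$.*
- *(iii) If $X$ is sub-exponential with parameters $(\nu,\alpha)$, then $T_n\le\mu+\nu(\log n+1)$ for all $n\ge1$.*
- *(iv) If $X$ is sub-Gaussian with parameter $\sigma^2$, then $T_n\le\mu+\sigma\sqrt{2\log n}$ for all $n\ge1$.*

*For $n=\lceil v_{\mathcal A}\epsilon^{-2}\rceil$ and $\epsilon\to0$, the completion time is therefore $o(\epsilon^{-2})$, $o(\epsilon^{-2/p})$, $O(\log(1/\epsilon))$ and $O(\sqrt{\log(1/\epsilon)})$, respectively.*

*Proof.* Fix $n$ and $\lambda\ge0$. The variable $1+\lambda(M_n-T_n)$ has mean one. At each outcome it equals one of the numbers $1+\lambda(X_i-T_n)$, so it is at most the sum of their positive parts. Taking expectations gives

$$\frac1n\le\mathbb E\big[(1+\lambda(X-T_n))_+\big].\tag{1}$$

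Write $d=T_n-\mu\ge0$. It remains to choose $\lambda$.

- **Claims (i) and (ii).** Claim (i) is the case $p=1$ and implies the cases $p<1$, so let $p\ge1$. Fix $\delta>0$ and suppose $T_n\ge2\delta n^{1/p}$. Take $\lambda=2/T_n$. The integrand in (1) is $(2X/T_n-1)_+\le(2X/T_n)^p\,\mathbf 1\{X>T_n/2\}$, so

  $$\delta^p\le\frac{(T_n/2)^p}{n}\le\mathbb E\big[X^p\,\mathbf 1\{X>\delta n^{1/p}\}\big].$$

  The right side tends to zero by dominated convergence. Hence $T_n<2\delta n^{1/p}$ for all large $n$.

- **Claim (iii).** Take $\lambda=1/\nu$. The bound $\mathbb P[X-\mu>t]\le e^{-t/\nu}$ holds trivially for $t\le0$ as well, so (1) gives

  $$\frac1n\le\int_0^\infty\mathbb P[X-\mu>d+\nu(s-1)]\,\mathrm ds\le\int_0^\infty e^{1-s-d/\nu}\,\mathrm ds=e^{1-d/\nu}.$$

  Hence $d\le\nu(\log n+1)$.

- **Claim (iv).** Take $\lambda=d/\sigma^2$. Since $(1+y)_+\le e^y$, (1) gives

  $$\frac1n\le e^{-\lambda d}\,\mathbb E[e^{\lambda(X-\mu)}]\le e^{-\lambda d+\sigma^2\lambda^2/2}=e^{-d^2/(2\sigma^2)}.$$

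  Hence $d\le\sigma\sqrt{2\log n}$. $\square$

**Remark 1.** Theorem 1 differs from Theorem 2 of Wang, Blanchet and Glynn in three ways. It does not assume independence. It omits their extra term $1/\sqrt{2\log2}$ in (iv). Finally, it states (iii) as an inequality, which is what they prove. The equality sign in their statement is a misprint, since a constant cost is sub-exponential with any parameters and has $T_n=\mu$.

### 2.3 A remark on other proofs

The table compares the proof above with the shortest arguments we know for the separate claims. Here $F$ is the distribution function of $X$.

| Claim | Known argument | Slope in (1) |
|---|---|---|
| (i) | Truncate, or use independence and dominated convergence in $\int_0^\infty(1-F^n)/n$ | $2/T_n$ |
| (ii) | Apply (i) to $X^p$, then Jensen's inequality | same step as (i) |
| (iii) | Apply a union bound, then split the tail integral at $\mu+\nu\log n$ | $1/\nu$ |
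| (iv) | Apply Jensen's inequality to an exponential, bound the maximum by a sum, and optimize | $(T_n-\mu)/\sigma^2$ |

Each known argument is already short, and the saving is in the theorem as a whole. Three estimates of the maximum become one, and both uses of Jensen's inequality disappear. After (1), every computation concerns a single random variable.

Neither of the two usual light-tail arguments gives the same saving, because neither proves the other's claim.

*The integrated Chernoff bound does not give (iv).* It yields

$$T_n-\mu\le\int_0^\infty\min\{1,ne^{-t^2/(2\sigma^2)}\}\,\mathrm dt=\sigma\sqrt{2\log n}+\sigma n\int_{\sqrt{2\log n}}^\infty e^{-u^2/2}\,\mathrm du .$$

For fixed $n$, the last term exceeds $1/\sqrt{2\log2}$ when $\sigma$ is large. Wang, Blanchet and Glynn follow this route, and their estimate of the last term loses a factor of $\sigma$. Theorem 1 shows that their stated bound holds nonetheless.

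*The exponential Jensen argument does not give (iii).* A standard exponential variable is sub-exponential with parameters $(1,1)$, so (iii) gives $T_n\le\log n+2$. The Jensen bound $\lambda^{-1}\log(n\mathbb E[e^{\lambda X}])$, for $\lambda>0$, is finite only when $\lambda=1-s$ with $0<s<1$. For $n\ge2$, it then equals

$$\frac{\log n-\log s}{1-s}\ \ge\ \log n+s\log n-\log s\ \ge\ \log n+1+\log\log n .$$

The last step uses $y\ge1+\log y$ at $y=s\log n$. The right side exceeds $\log n+2$ for all $n\ge16$.

## 3 Application on Multilevel Monte Carlo

One more choice of slope handles the randomized Multilevel Monte Carlo estimator of Rhee and Glynn (2015). We use the cost model of Wang, Blanchet and Glynn (2024, Section 3.2). Fix $0<\gamma<\beta$ and $c>0$, and put

$$r=2^{-(\beta+\gamma)/2},\qquad q=\frac{\beta+\gamma}{2\gamma}>1 .$$

A run draws a level $N$ with $\mathbb P[N=l]=(1-r)r^l$ for $l=0,1,\ldots$, and costs $X=c\,2^{\gamma N}$.

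**Proposition 1.** *For $n\ge1$ independent runs,*

$$(1-e^{-r})\,c\,n^{1/q}\le T_n\le\frac{q}{q-1}\,c\,n^{1/q}.$$

*In particular, for $n=\lceil v_{\mathcal A}\epsilon^{-2}\rceil$ the completion time is $\Theta(\epsilon^{-4\gamma/(\beta+\gamma)})$.*

*Proof.* For $x\ge c$, put $y=\gamma^{-1}\log_2(x/c)$. Then $\mathbb P[X\ge x]=r^{\lceil y\rceil}$ and $r^y=(c/x)^q$, so

$$r(c/x)^q\le\mathbb P[X\ge x]\le(c/x)^q .$$

The upper bound also holds for $0<x<c$. Since $q>1$, it shows that $\mu<\infty$.

Take $\lambda=q/T_n$ in (1) and put $a=(1-1/q)T_n>0$. Then

$$\frac1n\le\frac q{T_n}\,\mathbb E[(X-a)_+]\le\frac q{T_n}\int_a^\infty(c/x)^q\,\mathrm dx=(c/a)^q .$$

Thus $a\le cn^{1/q}$, which is the upper bound on $T_n$.

For the lower bound, take $x=cn^{1/q}$. Independence gives $\mathbb P[M_n\ge x]\ge1-(1-r/n)^n\ge1-e^{-r}$, and $T_n\ge x\,\mathbb P[M_n\ge x]$. $\square$

**Remark 2.** The moment argument for Proposition 2 of Wang, Blanchet and Glynn gives $o(\epsilon^{-4\gamma/(\beta+\gamma)-\eta})$ for every $\eta>0$. Their statement prints the slack $\eta$ with the opposite sign, which the lower bound above excludes. Proposition 1 gives the exact order.

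## 4 Discussion

Inequality (1) says that an expected wait of $T$ requires at least $1/\mathbb E[(1+\lambda(X-T))_+]$ processors, for every $\lambda\ge0$. The assumptions in Theorem 1 are four ways of bounding this one expectation. The proof uses only the upper-tail halves of Definitions 1 and 2, and only the marginal law of each running time. The bounds on $T_n$ therefore also hold when runs share random numbers or suffer common delays, provided the running times have a common law that does not change with $n$. In Section 2.1, independence of the outputs serves only to determine how many runs are needed.
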